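# Single-Vector Collaborative Metric Learning Is Nearly Optimal Among Efficiently Trainable Recommenders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collaborative Metric Learning (CML) gives each user one vector. Its diversity-promoting extension (DPCML) gives each user $C$ vectors and can fit richer preferences in the same dimension. This paper asks whether an efficient training algorithm can obtain that saving. For an arbitrary bounded score function $S$, we consider the least capacity (item-side VC dimension) at which a polynomial-time algorithm can match the best pairwise ranking risk of $S$ within $\varepsilon$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, this capacity is the square of the approximate max-norm of $S$, up to a factor $O(\varepsilon^{-2})$ and a constant rescaling of $\varepsilon$. Single-vector CML attains the upper bound. The lower bound allows the output any number of user vectors, any scoring network and unlimited precision. The threshold is $O(\varepsilon^{-2})$ for CML, but $\exp(\Theta(1/\varepsilon))$ for DPCML with two vectors, even when a good model exists in dimension $O(1/\varepsilon)$. Using the recently announced Unique Games Theorem, we also treat data that $C$ vectors separate almost perfectly with margin $\gamma$. There the threshold is $C^{\tilde\Theta(1/\sqrt\gamma)}$, and below it beating a random ranking is NP-hard.

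## 1 Introduction

A latent recommender gives every user and item a short description and scores each pair by a fixed function of the two. CML [1] uses the Euclidean distance between two vectors. Bao et al. [2] observe that one vector can miss a user's minority interests. Their model, DPCML, keeps $C$ vectors per user and scores an item by its distance to the nearest one. They argue that DPCML generalizes better than CML, because it has a lower optimal training risk in the same dimension. Recent separation theorems confirm that such scores can be far more compact than single-vector scores [7]–[10].

These arguments show that a good small model exists. A recommender must also find one, knowing neither the user nor the item embeddings. We therefore study the following problem:

> *Can an efficient training algorithm turn a richer score function into a smaller model than single-vector CML needs?*

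**Contributions.** In the worst case the answer is essentially no, for every score function. Let $D_\varepsilon(S)$ be the least capacity at which a polynomial-time algorithm can match the best $S$-model within $\varepsilon$. Let $m_\varepsilon(S)$ be the least max-norm of an entrywise $\varepsilon$-approximation of $S$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, we prove
$$c\,m_{100\varepsilon}(S)^2\ \le\ D_\varepsilon(S)\ \le\ K\,\frac{1+m_{\varepsilon/4}(S)^2}{\varepsilon^2}\tag{1}$$
with absolute constants $c,K>0$. The upper bound is attained by single-vector CML and follows from known methods. The new results are the following.

- **A matching lower bound for every architecture.** A dual certificate that $m_\varepsilon(S)$ is large yields an NP-hardness reduction (Thm. 3).
- **Soundness against every model of bounded VC dimension.** The reduction assumes no rank, norm or precision bound on the output (Thm. 2).
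- **The price of diversity.** A second user vector raises the threshold from polynomial to exponential in $1/\varepsilon$ (Cor. 2). On nearly separable data we determine the exponent of $C$ up to a logarithmic factor (Thm. 4).

## 2 Prior Arts

### 2.1 Multi-Vector and Neural Score Functions

Multi-vector user models go back at least to Weston et al. [3]. Neural scores were popularized by He et al. [4], and Rendle et al. [5] found that a well-tuned dot product often beats them.

MUVERA [6] approximates a maximum of $C$ inner products in dimension about $C^{O(1/\varepsilon^2)}$. Jayaram [7] and Jayaram et al. [8] prove lower bounds, the latter with a nearly matching exponent. Agarwal et al. [9] give an exponential separation for ranking, and Bun and Juvekar [10] give one for intersections of two halfspaces. These bounds constrain single-vector representations. They leave open whether a small multi-vector model can be trained.

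### 2.2 Complexity of Matrix Completion

Max-norm learning is a semidefinite program [11], and random projection turns small max-norm into small rank [12]. Hardt et al. [13], Chawin and Haviv [14], and Fei et al. [15] prove hardness of low-rank completion with slack in the rank. Their outputs are bounded or positive semidefinite matrices, and the results are not matched by algorithms for general score functions. Hirahara [16] proves NP-hardness of learning size-bounded programs in a different setting.

### 2.3 Optimality of Convex Relaxations

Our reduction has the long-code form of Khot et al. [17]. The idea that a semidefinite relaxation marks a hardness threshold is due in general form to Raghavendra [18]. See also [19] for the Grothendieck problem and [22] for an analogue in statistical-query learning. Lower bounds of order $\delta^{-2}$ on the bits needed to detect a correlation $\delta$ appear in [21], and related exponential bounds appear in [20].

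Here the resource is VC dimension, so the output can have unboundedly many distinct rows and columns. We handle this by chaining under random restrictions.

## 3 Preliminary

Throughout, $c$ and $K$ denote positive absolute constants that may change between occurrences, and $0<\varepsilon\le1$.

### 3.1 Pairwise Ranking

A *data set* consists of users, items and, for each user $u$, disjoint nonempty item sets $\mathcal D_u^+$ and $\mathcal D_u^-$. The negative set is part of the input. It may hold unclicked impressions, for example, and need not contain all the remaining items.

Let $P^\pm$ be the law of a uniform user $u$ together with a uniform item $v^\pm\in\mathcal D_u^\pm$. For a score matrix $F$, in which larger means preferred, the pairwise risk of [2] with unit margin is
$$\mathcal R(F)=\mathbb E_u\,\mathbb E_{v^+,v^-}\big[1-F(u,v^+)+F(u,v^-)\big]_+ .$$
Constant scores have risk $1$. The *separation* of $F$ is
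$$\operatorname{sep}(F)=\mathbb E_u\max_{\theta}\Big(\Pr[F(u,v^+)>\theta]-\Pr[F(u,v^-)>\theta]\Big).$$

**Lemma 1.** *Every $F$ has $\mathcal R(F)\ge1-2\operatorname{sep}(F)$, and its average per-user AUC is at most $\frac12+\operatorname{sep}(F)$.*

### 3.2 Architectures and Capacity

**Definition 1 (Architecture).** An architecture is a function $S:\mathcal X\times\mathcal Y\to[0,1]$. An $S$-model is a matrix $F(u,v)=S(x_u,y_v)$. The infimum of $\mathcal R$ over $S$-models is $\operatorname{opt}_S$.

DPCML is the architecture
$$S_{C,d}(g^1,\dots,g^C;\,v)=1-\min_{c\in[C]}\|g^c-v\|^2$$
on vectors of norm at most $\frac12$ in $\mathbb R^d$. We write $S_C$ when the dimension is unrestricted. The norm bound applies only to this benchmark, and an algorithm's output may use any norms.

**Definition 2 (Capacity).** $\operatorname{cap}(F)$ is the largest $k$ for which there are users $u_1,\dots,u_k$ and thresholds $\theta_1,\dots,\theta_k$ such that the items $v$ realize all $2^k$ patterns $(\mathbb 1[F(u_j,v)>\theta_j])_{j\le k}$.

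If items have $B$-bit codes, then $\operatorname{cap}(F)\le B$, whatever the user model and scoring network. Also, $k$ balls in $\mathbb R^d$ lift to halfspaces in $\mathbb R^{d+1}$ and create at most $\sum_{j\le d+1}\binom kj$ patterns. Hence CML has capacity at most $d+1$, and DPCML has capacity $O(d\log 2C)$, at any precision.

**Definition 3 (Trainable capacity).** $D_\varepsilon(S)$ is the least integer $D\ge1$ for which some randomized polynomial-time algorithm has the following guarantee. On every data set, with probability at least $2/3$, it outputs $F$ with $\operatorname{cap}(F)\le D$ and $\mathcal R(F)\le\operatorname{opt}_S+\varepsilon$. If no such $D$ exists, $D_\varepsilon(S)=\infty$.

Here $S$, $\varepsilon$ and $D$ are fixed while the data set grows.

**Definition 4 (Approximate max-norm).** $\|A\|_{\max}$ is the minimum of $\max_x\|a_x\|\cdot\max_y\|b_y\|$ over factorizations $A(x,y)=\langle a_x,b_y\rangle$. We put
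$$m_\varepsilon(S)=\sup_{S'}\ \min\{\|A\|_{\max}:\|A-S'\|_\infty\le\varepsilon\},$$
where $S'$ ranges over the finite submatrices of $S$ and $\|\cdot\|_\infty$ is the largest absolute entry.

The max-norm is submultiplicative under entrywise products and unchanged by repeating rows or columns. It dominates $\|\cdot\|_\infty$, with equality for matrices that depend on only one index.

### 3.3 Unique Games

A unique game with $n$ labels is a bipartite multigraph without isolated vertices, with a permutation $\pi_e$ of $[n]$ on each edge $e=(s,s')$. A labeling satisfies $e$ if $\pi_e$ maps the label of $s$ to that of $s'$. The value is the largest satisfiable fraction of edges. We use two results.

- **(UG1)** For every $\sigma>0$ there is $n$ such that distinguishing value at least $1/3$ from value at most $\sigma$ is NP-hard. This follows from the 2-to-2 Games Theorem [23].
- **(UG2)** The same holds with $1-\eta$ in place of $1/3$, for every $\eta>0$. This is the Unique Games Conjecture, whose proof is announced in the preprint [24].

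Only Thm. 4(b) uses (UG2).

## 4 Methodology

This section presents the algorithm and the reduction. All proofs are in the appendices.

### 4.1 Motivating Example

Suppose each item belongs to one of $C$ categories and each user likes an arbitrary set of categories. With $C$ user vectors, an item needs only $\log_2C$ bits. The approximate max-norm of this score is of order $\sqrt C$, so the convex approach spends about $C$ coordinates per item.

The following intuition explains why the larger cost is unavoidable. An algorithm that cannot choose among many candidate categorizations can superpose them. A superposition retains only a weak correlation with the feedback, of order $1/m$ where $m$ is the approximate max-norm. Detecting that correlation takes about $m^2$ coordinates.

### 4.2 The Single-Vector Learner

The learner minimizes $\mathcal R$ over a max-norm ball and randomly projects the solution.

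**Theorem 1 (Upper bound).** *Fix $m\ge1$. A randomized polynomial-time algorithm outputs a single-vector CML model $F$ of dimension $\lceil72m^2/\varepsilon^2\rceil+1$ such that, with probability at least $2/3$,*
$$\mathcal R(F)\le\min_{\|A\|_{\max}\le m}\mathcal R(A)+2\varepsilon .$$
*The right side is at most $\operatorname{opt}_S+4\varepsilon$ for every $S$ with $m_\varepsilon(S)\le m$.*

### 4.3 A Reduction Against All Low-Capacity Models

**Definition 5 (Gadget).** A gadget consists of finite sets $X,Y$, positive rational probability vectors $p,q$ on them, and positive rational functions $w_\pm$ on $X\times Y$. Both measures $\mu_\pm=w_\pm\cdot(p\otimes q)$ must have marginals $p$ and $q$. Put
$$h=w_+-w_-,\qquad w_t=w_-+th,\qquad\lambda_t=\min w_t,\qquad\Lambda=\int_0^1\frac{dt}{\lambda_t}.$$
Let $\delta$ be the maximum of $\mathbb E_{p\otimes q}[f(x)h(x,y)g(y)]$ over unit vectors $f\in L^2(p)$ and $g\in L^2(q)$.

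**Theorem 2 (Reduction).** *For every gadget, integer $D\ge1$ and $\zeta>0$ there is $\sigma>0$ such that, for each fixed $n$, a polynomial-time map from unique games with $n$ labels to data sets has these properties.*

1. *If a labeling satisfies a fraction $\rho$ of the edges, there are $x_u\in X$ and $y_v\in Y$ such that, under $P^\pm$, the pair $(x_u,y_v)$ has law $\rho\mu_\pm+(1-\rho)\,p\otimes q$.*
2. *If the value is at most $\sigma$, every $F$ with $\operatorname{cap}(F)\le D$ has $\operatorname{sep}(F)\le K\Lambda\delta\sqrt D+\zeta$.*

**Remark 1.** The constant $K$ does not depend on $|X|$, $|Y|$, $p$ or $q$. This is what makes the threshold below match Thm. 1.

## 5 Optimality Analysis

Convex duality supplies a gadget for every architecture.

**Theorem 3 (Lower bound).** *Let $6\le m<m_\varepsilon(S)$. There is $\alpha\ge\varepsilon/48$ such that, for every integer $D\ge1$, a polynomial-time reduction maps SAT formulas to data sets as follows.*

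- *If the formula is satisfiable, then $\operatorname{opt}_S\le1-\alpha$.*
- *Otherwise, every $F$ with $\operatorname{cap}(F)\le D$ has $\operatorname{sep}(F)\le K\alpha\sqrt D/m$.*

**Corollary 1 (Characterization).** *If $\mathsf{NP}\not\subseteq\mathsf{BPP}$, then (1) holds for every architecture $S$. In particular, $S$ can be matched at every tolerance with bounded capacity if and only if $m_\varepsilon(S)<\infty$ for all $\varepsilon>0$.*

**Remark 2.** When $D\ll m^2$, an efficient algorithm can guarantee only a vanishing fraction of the benchmark's gain over constant scores. The bound concerns the output matrix, so it holds for every regularizer, sampling scheme and surrogate loss used in training.

## 6 The Price of Diversity

### 6.1 Arbitrary Feedback

**Proposition 1.** *The following hold for sufficiently small $\varepsilon$.*

- *(a) $m_0(S_1)\le2$.*
- *(b) $m_\varepsilon(S_2)=\exp(\Theta(1/\varepsilon))$, and the lower bound holds for $S_{2,d}$ with $d=O(1/\varepsilon)$.*
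- *(c) For $C\ge2$, $m_\varepsilon(S_C)\le1+2C^{1/(4\varepsilon^2)}$. For each $\theta\in(0,1)$ there is $A_\theta$ such that $m_\varepsilon(S_C)\ge C^{\Omega_\theta(\varepsilon^{-2+\theta})}$ whenever $\varepsilon\le1/A_\theta$ and $C\ge\varepsilon^{-A_\theta}$.*

Part (b) uses the pattern matrix method [29]. The lower bound in (c) is deduced from [8]. Substituting into (1) gives the following.

**Corollary 2.** *If $\mathsf{NP}\not\subseteq\mathsf{BPP}$, then in the same parameter ranges*
$$D_\varepsilon(S_1)=O(\varepsilon^{-2}),\qquad D_\varepsilon(S_2)=e^{\Theta(1/\varepsilon)},\qquad C^{\Omega_\theta(\varepsilon^{-2+\theta})}\le D_\varepsilon(S_C)\le C^{O(\varepsilon^{-2})}.$$

**Remark 3.** Extra user vectors help very little. Suppose an efficient algorithm competes within $\varepsilon$ against two vectors in dimension $O(1/\varepsilon)$, and outputs a DPCML model with $C'$ vectors in dimension $d'$. Then $d'\log2C'\ge e^{\Omega(1/\varepsilon)}$.

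### 6.2 Nearly Separable Feedback

The instances above are noisy, but the obstruction persists on almost clean data. Call a data set *$(C,\gamma,\eta)$-separable* if some $S_C$-model $F$ and thresholds $\theta_u$ satisfy
$$P^+[F(u,v)<\theta_u+\gamma]\le\eta,\qquad P^-[F(u,v)>\theta_u]\le\eta .$$

**Theorem 4.** *Let $0<\gamma\le c$ and $C\ge\gamma^{-K}$.*

- *(a) There is $M=C^{O(1/\sqrt\gamma)}$ such that, on $(C,\gamma,\eta)$-separable data, the learner of Thm. 1 attains risk $2\varepsilon+4M\eta$ in dimension $O(M^2/\varepsilon^2)$.*
- *(b) Assume (UG2), and let $D=\lfloor C^{\,c/(\sqrt\gamma\log(1/\gamma))}\rfloor$. It is NP-hard to distinguish $(C,\gamma,2^{-D})$-separable data from data on which every $F$ with $\operatorname{cap}(F)\le D$ has $\operatorname{sep}(F)\le1/D$, and hence AUC at most $\frac12+\frac1D$.*

**Remark 4.** For small $\gamma$, the noise $2^{-D}$ is far below $1/M$, so both parts apply to the same data. The model planted in (b) describes each item by only $O(\log D)$ bits. Part (a) uses the Chebyshev construction of Klivans and Servedio [25]. The embedding in (b) adapts Merlin–Arthur protocols from fine-grained complexity [26]–[28], with one user vector for each message of Merlin.

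## 7 Conclusion

The approximate max-norm of a score function determines how small a model can be trained efficiently to compete with it. Single-vector CML achieves this size up to the slack in (1). A guarantee that DPCML trains to much smaller models must therefore use some structure in the data.

Our results are worst-case, and they treat the negative sets as input. They do not cover the special case in which every unobserved item is a negative. They also bound the capacity of the output, and are not sample-complexity lower bounds for unrestricted predictors. Both extensions remain open.

## References

[1] C.-K. Hsieh et al., "Collaborative metric learning," *WWW*, 2017.

[2] S. Bao, Q. Xu, Z. Yang, Y. He, X. Cao, Q. Huang, "Improved diversity-promoting collaborative metric learning for recommendation," arXiv:2409.01012.

[3] J. Weston, R. Weiss, H. Yee, "Nonlinear latent factorization by embedding multiple user interests," *RecSys*, 2013.

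[4] X. He et al., "Neural collaborative filtering," *WWW*, 2017.

[5] S. Rendle, W. Krichene, L. Zhang, J. Anderson, "Neural collaborative filtering vs. matrix factorization revisited," *RecSys*, 2020.

[6] L. Dhulipala et al., "MUVERA: Multi-vector retrieval via fixed dimensional encodings," *NeurIPS*, 2024.

[7] R. Jayaram, "Multi-vector embeddings are provably more expressive than single vector embeddings," arXiv:2606.23475.

[8] R. Jayaram, H. Lin, V. Mirrokni, D. Woodruff, "Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity," arXiv:2607.20393.

[9] M. Agarwal et al., "Retrieval needs multivectors: An exponential separation," arXiv:2608.21494.

[10] M. Bun, M. Juvekar, "UPP$^{\rm cc}$ is not closed under intersection," arXiv:2610.37634.

[11] N. Srebro, J. Rennie, T. Jaakkola, "Maximum-margin matrix factorization," *NIPS*, 2004.

[12] T. Lee, A. Shraibman, "An approximation algorithm for approximation rank," *CCC*, 2009.

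[13] M. Hardt, R. Meka, P. Raghavendra, B. Weitz, "Computational limits for matrix completion," *COLT*, 2014.

[14] D. Chawin, I. Haviv, "New hardness results for low-rank matrix completion," arXiv:2506.18440.

[15] Y. Fei, D. Minzer, S. Wang, "On the hardness of 4-to-1 games with perfect completeness," arXiv:2610.12378.

[16] S. Hirahara, "NP-hardness of learning programs and partial MCSP," *FOCS*, 2022.

[17] S. Khot, G. Kindler, E. Mossel, R. O'Donnell, "Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?" *SIAM J. Comput.*, 2007.

[18] P. Raghavendra, "Optimal algorithms and inapproximability results for every CSP?" *STOC*, 2008.

[19] P. Raghavendra, D. Steurer, "Towards computing the Grothendieck constant," *SODA*, 2009.

[20] C. Canonne, V. Guruswami, R. Meka, M. Sudan, "Communication with imperfectly shared randomness," *ITCS*, 2015.

[21] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz, "Communication complexity of estimating correlations," *STOC*, 2019.

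[22] A. Gollakota, S. Karmalkar, A. Klivans, "The polynomial method is universal for distribution-free correlational SQ learning," preprint, 2020.

[23] S. Khot, D. Minzer, M. Safra, "Pseudorandom sets in Grassmann graph have near-perfect expansion," *Ann. of Math.*, 2023.

[24] OpenAI, "The Unique Games Theorem," preprint, github.com/openai/math, 2026.

[25] A. Klivans, R. Servedio, "Learning intersections of halfspaces with a margin," *J. Comput. Syst. Sci.*, 2008.

[26] A. Rubinstein, "Hardness of approximate nearest neighbor search," *STOC*, 2018.

[27] L. Chen, R. Williams, "An equivalence class for orthogonal vectors," *SODA*, 2019.

[28] E. Abboud, N. Ron-Zewi, "Finer-grained reductions in fine-grained hardness of approximation," arXiv:2311.00798.

[29] A. Sherstov, "The pattern matrix method," *SIAM J. Comput.*, 2011.

[30] R. Paturi, "On the degree of polynomials that approximate symmetric Boolean functions," *STOC*, 1992.

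[31] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory A*, 1995.

[32] P. Assouad, "Densité et dimension," *Ann. Inst. Fourier*, 1983.

[33] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford, 2013.

[34] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge, 2014.

## Appendix A: The General Bounds and Their Proofs

### A.1 Preliminary Lemmas

**Lemma 2 ([31], [32]).** *Let a class of $\{0,1\}$-valued functions have VC dimension at most $D$, where $D\ge1$. Under any probability measure and for $0<\xi\le1$, it contains an $L^2$ $\xi$-net of size at most $(30/\xi^2)^D$. Its dual class has VC dimension less than $2^{D+1}$.*

**Lemma 3 (Bernstein's maximal inequality [33, Ch. 2]).** *Suppose each of $Z_1,\dots,Z_N$ is a sum of independent centered terms bounded by $b$ in absolute value, with total variance at most $V$. Then $\mathbb E\max_jZ_j\le\sqrt{2V\ln N}+b\ln N$.*

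**Lemma 4.** *Let a distribution on a product of two finite sets give every point mass at least $b\in(0,1)$. Let $(\omega,\omega')$ consist of $n$ independent draws from it. There is $\beta\in(0,\frac12]$, depending only on $b$, such that all sets $E,E'$ satisfy*
$$\Pr[\omega\in E,\ \omega'\in E']\le\big(\Pr[\omega\in E]\Pr[\omega'\in E']\big)^{1/2+\beta}.$$

*Proof.* The distribution is a mixture of the product of its marginals, with weight $b$, and another coupling of those marginals. Its Markov operator therefore equals $T_\rho M T_\rho$. Here $T_\rho$ is the noise operator with $\rho^2=1-b$, and $M$ is the Markov operator of the other coupling, an $L^2$ contraction. Taking tensor powers gives
$$\mathbb E[f(\omega)g(\omega')]\le\|T_\rho f\|_2\|T_\rho g\|_2.$$
By the General Hypercontractivity Theorem [34, Ch. 10], $\|T_\rho f\|_2\le\|f\|_r$ for some $r\in(1,2)$ depending only on $b$. Apply this to indicators. ∎

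### A.2 Key Lemmas

Fix a gadget and let $H=\|h\|_\infty$. The function $h$ has mean zero in each variable. Norms of functions below are $L^2$ norms.

For a function $g$ on the product space $(X^J,p^J)$, put $g^{(i)}(x)=\mathbb E[g\mid a_i=x]-\mathbb Eg$. Then $\sum_i\|g^{(i)}\|^2\le\operatorname{Var}g$. For a class $\mathcal G$ of $\{0,1\}$-valued functions, define its list of heavy coordinates
$$L_\tau(\mathcal G)=\{i\in J:\|g^{(i)}\|>\tau\text{ for some }g\in\mathcal G\}.$$
The same notation applies on $(Y^{J'},q^{J'})$. If $\mathcal G$ has VC dimension at most $D$ and $\tau\le1$, then
$$|L_\tau(\mathcal G)|\le\ell(D,\tau):=\tau^{-2}(120/\tau^2)^D.\tag{2}$$
Indeed, each listed coordinate has $\|g^{(i)}\|>\tau/2$ for some $g$ in a $\tau/2$-net. Since $\operatorname{Var}g\le\frac14$, each such $g$ accounts for at most $\tau^{-2}$ coordinates.

**Lemma 5.** *Let $\Pi:X^J\times Y^{J'}\to\{0,1\}$. Suppose its columns $\Pi(\cdot,z)$ lie in a class $\mathcal G$ of VC dimension at most $D$, and its rows lie in a class $\mathcal G'$. Put $L=L_\tau(\mathcal G)$ and $L'=L_{\tau'}(\mathcal G')$. For independent $a\sim p^J$ and $z\sim q^{J'}$,*
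$$\sum_{i\in J\cap J'}\mathbb E[\Pi(a,z)h(a_i,z_i)]\le K\big(\delta\sqrt D+HD\sqrt\tau\big)+H|L|\big(\tau'+\mathbb 1[L\cap L'\ne\emptyset]\big).$$

*Proof.* **Coordinates outside $L$.** Write $(Tf)(y)=\mathbb E_{x\sim p}[f(x)h(x,y)]$ and
$$Z_g(z)=\sum_{i\in(J\cap J')\setminus L}(Tg^{(i)})(z_i).$$
These coordinates contribute $\mathbb E_zZ_{\Pi(\cdot,z)}(z)\le\mathbb E_z\max_{g\in\mathcal G}Z_g(z)$.

Let $g,g'\in\mathcal G$ satisfy $\|g-g'\|\le r$. Then $Z_g-Z_{g'}$ is a sum of independent centered terms, with total variance at most $\delta^2\sum_i\|(g-g')^{(i)}\|^2\le\delta^2r^2$. Each term is bounded by $H\min(r,2\tau)\le H\sqrt{2\tau r}$.

Take $2^{-k}$-nets $\mathcal N_k\subseteq\mathcal G$ with $|\mathcal N_0|=1$ and $\ln|\mathcal N_k|\le5kD$. The domain is finite and has full support, so $\mathcal N_k=\mathcal G$ for large $k$. Link each member of $\mathcal N_k$ to a member of $\mathcal N_{k-1}$ within distance $2^{1-k}$. Telescoping along the links and applying Lemma 3 gives
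$$\mathbb E\max_gZ_g\le\sum_{k\ge1}\Big(\delta\,2^{1-k}\sqrt{10kD}+5kDH\sqrt{2^{2-k}\tau}\Big)\le K\big(\delta\sqrt D+HD\sqrt\tau\big).$$

**Coordinates in $L$.** With $r_a=\Pi(a,\cdot)\in\mathcal G'$, the $i$-th term equals $\mathbb E_a\mathbb E_{y\sim q}[r_a^{(i)}(y)h(a_i,y)]$. This is always at most $H$, and it is at most $H\tau'$ if $i\notin L'$. ∎

We now build a weighted instance from a unique game. A *user type* is $(s,a)$, with $s$ a left vertex and $a\in X^n$. An *item type* is $(s',z)$, with $s'$ a right vertex and $z\in Y^n$. To sample a pair of types from $Q^\pm$, choose a uniform edge $e=(s,s')$ and draw the pairs $(a_i,z_{\pi_e(i)})$ independently from $\mu_\pm$. The laws $Q^+$ and $Q^-$ have the same user marginal.

**Lemma 6.** *For all $D\ge1$ and $\zeta>0$ there is $\sigma>0$, independent of $n$, with the following property. Suppose the game has value at most $\sigma$. Then every $\{0,1\}$-matrix $\Pi$ on types whose columns have VC dimension at most $D$ satisfies*
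$$\mathbb E_{Q^+}\Pi-\mathbb E_{Q^-}\Pi\le K\Lambda\delta\sqrt D+\zeta .$$

*Proof.* **Step 1: interpolation.** Let $\mu_t=w_t\cdot(p\otimes q)$. For $e=(s,s')$, let $\varphi_e(t)$ be the mean of $\Pi((s,a),(s',z))$ when the pairs $(a_i,z_{\pi_e(i)})$ are independent with law $\mu_t$. We must bound $\int_0^1\mathbb E_e\varphi_e'(t)\,dt$. By the product rule,
$$\varphi_e'(t)=\sum_i\mathbb E\big[\Pi\cdot h(a_i,z_{\pi_e(i)})\big],\tag{3}$$
where in the $i$-th term pair $i$ has law $p\otimes q$ and the other pairs have law $\mu_t$.

**Step 2: random restriction.** Define a law $\mathcal E_t$ on $(X\cup\{*\})\times(Y\cup\{*\})$ as follows.

- With probability $1-\lambda_t$, draw $(x,y)$ with density $(w_t-\lambda_t)/(1-\lambda_t)$ relative to $p\otimes q$.
- With probability $\lambda_t$, draw $(x,y)$ from $p\otimes q$, and replace each entry by $*$ independently with probability $\frac12$.

Filling the stars with fresh samples from $p$ and $q$ recovers $\mu_t$, and $(*,*)$ has probability $\lambda_t/4$. Draw $(\omega_i,\omega'_{\pi_e(i)})$ independently from $\mathcal E_t$, and obtain $a,z$ by filling the stars. Then (3) becomes
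$$\varphi_e'(t)=\frac4{\lambda_t}\,\mathbb E_{\omega,\omega'}\sum_{i:\ \omega_i=\omega'_{\pi_e(i)}=*}\mathbb E\big[\Pi\cdot h(a_i,z_{\pi_e(i)})\mid\omega,\omega'\big].$$
Given $(\omega,\omega')$, all starred coordinates are independent.

Restrict every column of $\Pi$ to the user types $(s,a)$ with $a$ consistent with $\omega$. This gives a class of functions of the starred coordinates. Let $L_s(\omega)$ be its list at level $\tau$. Define $L'_{s'}(\omega')$ from all the rows in the same way, at level $\tau'$. Neither list depends on the edge. By (2) and Lemma 2, their sizes are at most $\ell=\ell(D,\tau)$ and $\ell'=\ell(2^{D+1},\tau')$.

Let $c_e=\Pr[\pi_e(L_s(\omega))\cap L'_{s'}(\omega')\ne\emptyset]$. Lemma 5, with coordinates identified through $\pi_e$, gives
$$\varphi_e'(t)\le\frac4{\lambda_t}\Big(K\delta\sqrt D+KHD\sqrt\tau+H\ell\tau'+H\ell c_e\Big).\tag{4}$$

**Step 3: decoding.** Fix $t$ and put
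$$f_s(i)=\Pr[i\in L_s(\omega)],\qquad f_{s'}(j)=\Pr[j\in L'_{s'}(\omega')],\qquad o_e=\sum_if_s(i)f_{s'}(\pi_e(i)).$$
Each of $\omega,\omega'$ has i.i.d. coordinates, so $f_s$ and $f_{s'}$ do not depend on the edge. They sum to at most $\ell$ and $\ell'$. Label the vertices independently, giving $s$ the label $i$ with probability at least $f_s(i)/\ell$, and likewise on the right. The value is at most $\sigma$, so $\mathbb E_eo_e\le\ell\ell'\sigma$.

Every point has $\mathcal E_t$-mass at least $\frac14\min_t\lambda_t\cdot\min p\cdot\min q$. Hence Lemma 4 applies with a $\beta$ that depends only on the gadget. A union bound and Cauchy–Schwarz give
$$c_e\le\sum_i\big(f_s(i)f_{s'}(\pi_e(i))\big)^{1/2+\beta}\le o_e^{\,\beta}\sqrt{\ell\ell'}.$$
By Jensen's inequality, $\mathbb E_ec_e\le\sqrt{\ell\ell'}\,(\ell\ell'\sigma)^\beta$.

Average (4) over $e$ and integrate over $t$. Choose $\tau$, then $\tau'$, then $\sigma$, so that each of the last three terms contributes at most $\zeta/3$. ∎

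**Lemma 7 (Removing weights).** *Fix $n$, $D$ and $\zeta\in(0,1)$. In polynomial time one can build a data set whose users and items carry types, with these properties.*

- *Under $P^\pm$, the types have law $Q^\pm$.*
- *Let $\Pi$ be a $\{0,1\}$-matrix on the data set whose columns have VC dimension at most $D$. Some submatrix $\Pi'$, with one user and one item of each type, satisfies*
$$\mathbb E_{P^+}\Pi-\mathbb E_{P^-}\Pi\le\mathbb E_{Q^+}\Pi'-\mathbb E_{Q^-}\Pi'+2\zeta .$$

*Proof.* Write $Q^\pm(i,j)=n^\pm_{ij}/N$ for user types $i$ and item types $j$, with integers $n^\pm_{ij}$ and $N$ of polynomial size. Let $n_i=\sum_jn_{ij}^+=\sum_jn_{ij}^-$. Choose a prime $P\in(2N,4N]$ and disjoint sets $B^\pm_{ij}\subset\mathbb F_P$ of sizes $n_{ij}^\pm$. The constant $r$ is chosen below.

Users are triples $(i,k,x)$ with $k\in[n_i]$ and $x\in\mathbb F_P^r$. Items are triples $(j,y,y_0)$ with $y\in\mathbb F_P^r$ and $y_0\in\mathbb F_P$. The item lies in the user's set $\mathcal D^\pm$ exactly when $\langle x,y\rangle+y_0\in B_{ij}^\pm$. Each user of type $i$ has $n_{ij}^\pm P^r$ such items of type $j$, which proves the first property.

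Fix a block $(i,k;j)$ and $b\in\mathbb F_P$. By Fourier expansion, the mean of $\Pi$ over the cells with $\langle x,y\rangle+y_0=b$ differs from its block mean by at most
$$\sum_{\chi\ne1}\big|\mathbb E[\Pi\cdot\chi(\langle x,y\rangle+y_0)]\big|,$$
where $\chi$ ranges over additive characters.

Put $\xi=\zeta/(2P)$. By Lemma 2, the block is within $\xi$ in $L^1$ of a sum of at most $(30/\xi)^D$ rectangle indicators. By orthogonality of characters, each rectangle has correlation at most $P^{-r/2}$ with $\chi(\langle x,y\rangle+y_0)$. The displayed sum is therefore at most $\zeta/2+(60P/\zeta)^DP^{1-r/2}$. This is at most $\zeta$ for a constant $r=r(D,\zeta)$.

Replacing $\Pi$ by its block means thus changes each of $\mathbb E_{P^\pm}\Pi$ by at most $\zeta$. After this replacement, their difference is the expectation of $\mathbb E_{Q^+}\Pi'-\mathbb E_{Q^-}\Pi'$ over independent uniform representatives of the types. Some choice attains at least the expectation. ∎

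### A.3 Proof of the Main Results

**Proof of Lemma 1.** Fix $u$, and let $\operatorname{sep}_u$ be its term in $\operatorname{sep}(F)$. Let $F^+$ be the score of a random positive, and let $F^-,\tilde F^-$ be the scores of two independent negatives.

On a finite set, a nondecreasing function into $[-1,1]$ is a constant plus threshold indicators of total weight at most $2$. If such a function $\phi$ is also odd, conditioning on $F^-$ gives
$$\mathbb E\phi(F^+-F^-)\le\mathbb E\phi(\tilde F^--F^-)+2\operatorname{sep}_u=2\operatorname{sep}_u .$$
For the risk, let $\phi$ be clipping to $[-1,1]$ and use $[1-t]_+\ge1-\phi(t)$. For the AUC, with ties counted as one half, take $\phi=\operatorname{sign}$. ∎

**Proof of Theorem 1.** Minimizing $\mathcal R(A)$ subject to $\|A\|_{\max}\le m$ is a semidefinite program. Solve it within $\varepsilon$, obtaining $A(u,v)=\langle a_u,b_v\rangle$ with all norms at most $\sqrt m$.

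Let $G$ have $d=\lceil72m^2/\varepsilon^2\rceil$ rows of independent uniform entries $\pm d^{-1/2}$. Each $\langle Ga_u,Gb_v\rangle$ has mean $A(u,v)$ and variance at most $2m^2/d$. The expected absolute change in risk is at most $2\sqrt{2m^2/d}\le\varepsilon/3$. By Markov's inequality, the change is at most $\varepsilon$ with probability at least $2/3$.

Pad the vectors $Gb_v$ by one coordinate to obtain vectors $g_v$ of equal norm, and put $g_u=(Ga_u/2,0)$. Then $-\|g_u-g_v\|^2$ equals $\langle Ga_u,Gb_v\rangle$ plus a function of $u$, which does not affect the risk.

Finally, if $m_\varepsilon(S)\le m$, every $S$-model is entrywise within $\varepsilon$ of a feasible $A$, and their risks differ by at most $2\varepsilon$. ∎

**Proof of Theorem 2.** Use the data set of Lemma 7. Given a labeling $l$, assign $a_{l(s)}$ to users of type $(s,a)$ and $z_{l(s')}$ to items of type $(s',z)$. On a satisfied edge this pair has law $\mu_\pm$. On any other edge it has law $p\otimes q$. This proves part 1.

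For part 2, let $\theta_u$ attain the maximum in $\operatorname{sep}(F)$, and put $\Pi(u,v)=\mathbb 1[F(u,v)>\theta_u]$. The columns of $\Pi$ have VC dimension at most $D$, and $\operatorname{sep}(F)=\mathbb E_{P^+}\Pi-\mathbb E_{P^-}\Pi$. Apply Lemmas 7 and 6 with $\min(\zeta,1)/3$ in place of $\zeta$. ∎

**Proof of Theorem 3.** **Step 1: duality.** Restrict $S$ to a finite set $X\times Y$ on which no matrix of max-norm at most $m$ approximates it within $\varepsilon$. Strict separation gives a rational matrix $\nu$ with $\sum|\nu(x,y)|=1$ and
$$\Gamma:=\langle\nu,S\rangle>\varepsilon+m\kappa,\qquad\text{where }\kappa=\max_{\|A\|_{\max}\le1}\langle\nu,A\rangle .$$
The semidefinite dual of the program defining $\kappa$ gives probability vectors $p_0,q_0$ such that $f^\top\nu g\le\kappa\|f\|_{L^2(p_0)}\|g\|_{L^2(q_0)}$ for all $f,g$.

Choose a positive rational probability vector $p$ with $3p(x)\ge p_0(x)+\sum_y|\nu(x,y)|$, and choose $q$ symmetrically. Then
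$$f^\top\nu g\le3\kappa\|f\|_{L^2(p)}\|g\|_{L^2(q)}.\tag{5}$$

**Step 2: centering.** Writing $\nu(X,y)=\sum_x\nu(x,y)$ and so on, put
$$\nu^\circ(x,y)=\nu(x,y)-p(x)\nu(X,y)-\nu(x,Y)q(y)+p(x)q(y)\nu(X,Y).$$
This matrix has zero row and column sums. It satisfies (5), because $f^\top\nu^\circ g=(f-\mathbb E_pf)^\top\nu(g-\mathbb E_qg)$. Its absolute row sums are at most $8p(x)$, and its absolute column sums are at most $8q(y)$.

The difference $\langle\nu^\circ,S\rangle-\Gamma$ is a sum of three pairings of $\nu$ with matrices of max-norm at most $1$. Since $\kappa<\Gamma/m$ and $m\ge6$, we have $\langle\nu^\circ,S\rangle\ge\Gamma-3\kappa\ge\Gamma/2$.

**Step 3: the gadget.** Let $k(x,y)=\nu^\circ(x,y)/(16p(x)q(y))$. Put $a(x)=\mathbb E_{y\sim q}|k|$, $b(y)=\mathbb E_{x\sim p}|k|$ and $\bar a=\mathbb E_{p\otimes q}|k|$, all of which are at most $\frac12$. Define
$$w_\pm=|k|\pm k+\frac{(1-a(x))(1-b(y))}{1-\bar a}.$$
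Both functions have mean $1$ in each variable and are at least $\frac14$. They form a gadget with $\Lambda\le4$ and $\mu_+-\mu_-=\nu^\circ/8$. By (5), $\delta\le3\kappa/8\le\Gamma/m$.

Put $\alpha=\Gamma/48\ge\varepsilon/48$, and apply Thm. 2 with $\zeta=\Gamma/m$ to the games of (UG1). Since $S\in[0,1]$, the hinge is linear on $S$-models. A labeling with $\rho\ge\frac13$ therefore gives risk $1-\rho\langle\nu^\circ,S\rangle/8\le1-\alpha$. In the other case, $\operatorname{sep}(F)\le K\Gamma\sqrt D/m$, which is the claim. ∎

**Proof of Corollary 1.** The upper bound is Thm. 1 with $\varepsilon/4$. The lower bound is trivial if $m_{100\varepsilon}(S)\le6$. Otherwise take $6\le m<m_{100\varepsilon}(S)$, so that Thm. 3 gives $\alpha>2\varepsilon$.

Suppose $D=D_\varepsilon(S)\le(m/4K)^2$, with $K$ from Thm. 3, and run the algorithm on the reduced instance. With probability at least $2/3$, its output has the following risk:

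- at most $1-\alpha+\varepsilon<1-\alpha/2$, if the formula is satisfiable;
- at least $1-\alpha/2$ otherwise, by Lemma 1.

This puts SAT in $\mathsf{BPP}$. Hence $D_\varepsilon(S)>(m/4K)^2$, and we let $m\uparrow m_{100\varepsilon}(S)$. ∎

## Appendix B: Proofs for DPCML

### B.1 Proof of Proposition 1

**(a)** Write $S_1=(1-\|g\|^2)-\|v\|^2+2\langle g,v\rangle$. The three terms have max-norm at most $1$, $\frac14$ and $\frac12$.

**(b), upper bound.** We have $S_2=\frac12(A+B+|A-B|)$, where $A,B$ are $S_1$-matrices. By Jackson's theorem, a polynomial of degree $O(1/\varepsilon)$ approximates $|t|$ within $\varepsilon$ on $[-1,1]$. It is bounded there, so its coefficients are $e^{O(1/\varepsilon)}$. Apply it entrywise to $A-B$ and use submultiplicativity.

**(b), lower bound.** Let $k$ be the largest odd integer at most $1/(40\varepsilon)$. For $x\in\{\pm1\}^2$ and $y\in\{\pm e_1,\pm e_2\}$, put $G(x,y)=\langle x,y\rangle\in\{\pm1\}$. Under uniform measures, $G$ has zero row and column means and operator norm $2^{-1/2}$.

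For $k$-tuples $\mathbf x,\mathbf y$, put $t=\sum_iG(x_i,y_i)$. For $b=\pm1$, define in $\mathbb R^{2k+1}$
$$v=\frac{(\mathbf y/\sqrt k,\ 1)}{2\sqrt2},\qquad g_b=\frac{(\mathbf x/\sqrt k,\ b/k)}4 .$$
Both have norm at most $\frac12$. A user with vectors $\pm g_b$ gives $v$ a constant score plus $|t+b|/(4\sqrt2k)$. Since $t$ is odd, $\operatorname{sign}t=\frac12(|t+1|-|t-1|)$. Hence some matrix $A$ with $\|A\|_{\max}\le6k\,m_\varepsilon(S_{2,2k+1})$ approximates $\operatorname{sign}t$ within $\frac16$.

Majority on $k$ bits has approximate degree $\Omega(k)$ [30]. By linear programming duality there is $\psi$ on $\{\pm1\}^k$ with $\mathbb E|\psi|=1$, $\mathbb E[\psi\cdot\mathrm{Maj}]\ge\frac13$, and $\hat\psi(I)=0$ for $|I|<ck$. Put $\Psi(\mathbf x,\mathbf y)=\psi(G(x_1,y_1),\dots,G(x_k,y_k))$.

The matrices $\prod_{i\in I}G(x_i,y_i)$ have operator norm $2^{-|I|/2}$. For distinct $I$, their row spaces are orthogonal, and so are their column spaces. As $|\hat\psi(I)|\le1$, the operator norm of $\Psi$ is at most $2^{-ck/2}$. Therefore
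$$\tfrac16\le\mathbb E[\Psi A]\le2^{-ck/2}\|A\|_{\max},$$
and $m_\varepsilon(S_{2,2k+1})\ge2^{ck/2}/(36k)$.

**(c), upper bound.** Write $S_C=1-\|v\|^2+f(v)$, where $f(v)=\max_c(2\langle g^c,v\rangle-\|g^c\|^2)$. Let $Z$ be standard Gaussian and $s=\varepsilon/\sqrt{2\ln C}$. Convexity and the Gaussian maximal inequality give $0\le\mathbb Ef(v+sZ)-f(v)\le\varepsilon$. Moreover,
$$\mathbb Ef(v+sZ)=\mathbb E\Big[f(sZ)\cdot e^{\langle Z,v\rangle/s-\|v\|^2/(2s^2)}\Big].$$
This is an $L^2$ inner product of a user factor and an item factor. The first has norm at most $2$, by the Gaussian Poincaré inequality. The second has norm $e^{\|v\|^2/(2s^2)}\le C^{1/(4\varepsilon^2)}$.

**(c), lower bound.** We apply Theorem 1.1 of [8] at accuracy $3\varepsilon$. In the stated range, it gives a matrix $W=(\max_{c\le C}\langle g^c,v\rangle)$ built from unit vectors, with at most $2^{C^{O_\theta(1)}}$ rows and columns. Every entrywise $3\varepsilon$-approximation of $W$ has rank at least $C^{\Omega_\theta(\varepsilon^{-2+\theta})}$.

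Halving the vectors shows that $(1+W)/2$ is a submatrix of $S_C$. So $W$ has a $2\varepsilon$-approximation of max-norm at most $2m_\varepsilon(S_C)+1$. The Johnson–Lindenstrauss lemma turns it into a $3\varepsilon$-approximation of rank at most $(2m_\varepsilon(S_C)+1)^2\varepsilon^{-2}C^{O_\theta(1)}$. Comparing ranks proves the claim for large enough $A_\theta$. ∎

### B.2 Proof of Theorem 4

**(a)** We may assume $\theta_u\in[-1,1]$. Put $t_c(u,v)=2-\theta_u-\|g_u^c-g_v\|^2$, which has max-norm at most $4$. If $F\le\theta_u$, then all $t_c$ lie in $[0,1]$. If $F\ge\theta_u+\gamma$, then some $t_c$ is at least $1+\gamma$.

Choose $r=O(\gamma^{-1/2}\log C)$ so that the Chebyshev polynomial satisfies $T_r(1+\gamma)^2\ge C+1$. Then $A=\sum_cT_r(t_c)^2$ is at most $C$ in the first case and at least $C+1$ in the second. Also $\|A\|_{\max}\le M:=Ce^{O(r)}$.

The hinge loss of $A$ is at most $1+M$ and vanishes with probability at least $1-2\eta$. Thus $\mathcal R(A)\le4M\eta$, and Thm. 1 applies with $m=M$.

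**(b), Step 1: codes.** We use the following fact [26, Thm. 2.4], also stated in [28, Thm. 2.6]. There is a fixed finite field $\mathbb F$, of size $Q$, with this property. For every $k$, there are a systematic linear encoding $\mathrm{Enc}:\mathbb F^k\to\mathbb F^N$ with $N\le10k$ and a linear code $\mathcal C_*\subseteq\mathbb F^N$ of distance at least $N/10$. The code $\mathcal C_*$ contains the coordinatewise product of any two encodings.

Put
$$T=\big\lfloor(40Q(Q+1)\gamma)^{-1/2}\big\rfloor,\qquad k=\Big\lfloor\frac{\log C}{10Q\log(T+1)}\Big\rfloor,\qquad r=Tk .$$
Our hypotheses give $k\ge1$ and $r=\Theta\big(\log C/(\sqrt\gamma\log(1/\gamma))\big)$.

**Step 2: embedding orthogonality.** Split $x,y\in\mathbb F^r$ into $T$ blocks $x_t,y_t\in\mathbb F^k$. For $j\in[N]$ and $b\in\mathbb F$, let
$$n_{jb}=\#\{t:\mathrm{Enc}(x_t)_j\,\mathrm{Enc}(y_t)_j=b\}.$$
For an array $\tilde n\in\{0,\dots,T\}^{[N]\times\mathbb F}$, define $W(\tilde n)\in\mathbb F^N$ by $W(\tilde n)_j=\sum_bb\,\tilde n_{jb}$. Then $W(n)\in\mathcal C_*$ and $\sum_{j\le k}W(n)_j=\langle x,y\rangle$.

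Call $\tilde n$ a *certificate* if $W(\tilde n)\in\mathcal C_*$ and $\sum_{j\le k}W(\tilde n)_j=0$. There are at most $(T+1)^{QN}\le C$ certificates. Put
$$\Delta(\tilde n)=\frac1{QN}\sum_{j,b}\Big(\frac{n_{jb}-\tilde n_{jb}}T\Big)^2 .$$
If $\langle x,y\rangle=0$, then $n$ is a certificate and $\Delta(n)=0$. Otherwise, for every certificate, $W(\tilde n)$ and $W(n)$ are distinct codewords. They differ in at least $N/10$ positions, so $\Delta(\tilde n)\ge1/(10QT^2)$.

The number $(n_{jb}-\tilde n_{jb})/T$ is the real inner product of
$$\Big(\big(T^{-1/2}\mathbb 1[\mathrm{Enc}(x_t)_jf=b]\big)_{t\in[T],f\in\mathbb F},\ -\tilde n_{jb}/T\Big)\quad\text{and}\quad\Big(\big(T^{-1/2}\mathbb 1[\mathrm{Enc}(y_t)_j=f]\big)_{t\in[T],f\in\mathbb F},\ 1\Big).$$
Their squared norms are at most $Q+1$ and exactly $2$. Take tensor squares and concatenate over $(j,b)$ with weight $(QN)^{-1/2}$. This gives $\Delta=\langle\phi(x,\tilde n),\psi(y)\rangle$ with $\|\phi\|\le Q+1$ and $\|\psi\|=2$.

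Give item $y$ the vector $(\psi/4,0)$. Give user $x$ the vectors $-\phi(x,\tilde n)/(2Q+2)$, one per certificate. Pad each by one coordinate to norm $\frac12$, and repeat vectors if there are fewer than $C$. The DPCML score is
$$\frac12-\frac{\min_{\tilde n}\Delta(\tilde n)}{4(Q+1)} .$$
It equals $\frac12$ if $\langle x,y\rangle=0$ and is at most $\frac12-\gamma$ otherwise.

**Step 3: the gadget.** Let $X=Y=\mathbb F^r\setminus\{0\}$ with uniform $p,q$, and let $I(x,y)=\mathbb 1[\langle x,y\rangle=0]$. Every row and column of $I$ has mean $\pi_0=(Q^{r-1}-1)/(Q^r-1)$. Expanding $I$ in additive characters shows that $I-\pi_0$ has operator norm at most $2Q^{-r/2}$ under these measures.

With $\eta=2^{-D-1}$, define
$$w_+=\eta+(1-\eta)\frac I{\pi_0},\qquad w_-=\eta+(1-\eta)\frac{1-I}{1-\pi_0}.$$
Then $\delta=O(Q^{-r/2})$. Also $\lambda_t\ge\max\{\eta,\min(t,1-t)\}$, so $\Lambda=O(D)$.

Apply Thm. 2 with $\zeta=1/(2D)$ to the games of (UG2) with completeness $1-\eta$.

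- If the value is at least $1-\eta$, the embedding of Step 2 with $\theta_u=\frac12-\gamma$ errs with probability at most $2\eta=2^{-D}$ under each of $P^\pm$.
- If the value is at most $\sigma$, every $F$ with $\operatorname{cap}(F)\le D$ has $\operatorname{sep}(F)\le O(D^{3/2}Q^{-r/2})+1/(2D)$.

For small enough $c$, the integer $r$ is large and $D\le Q^{r/6}$. The last bound is then at most $1/D$, and Lemma 1 gives the AUC bound. ∎
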